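# Minimax Rates for Pluralistic Alignment: Multi-Party RLHF at the Pooled Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-party reinforcement learning from human feedback (RLHF), each of $M$ parties labels $n$ offline comparisons, and one policy is chosen to maximize a social welfare function of their unknown rewards. For $d$-dimensional linear rewards that share a rank-$r$ representation, Zhong et al. (2024) bound the Nash, Utilitarian and Egalitarian sub-optimality by $O\big(C^*\sqrt{(r^2+dr^2\log d/M+\log M)/n}\big)$, where $C^*$ measures coverage of the optimal policy. We determine the minimax rates. For Nash welfare, and for every isoelastic welfare with a fixed finite exponent, the rate is $C^*\sqrt{d/(Mn)}$, as if one party had supplied all $Mn$ labels. Attaining it requires neither low rank nor diversity. For Egalitarian welfare the rate is $C^*\sqrt{(r+dr/M+\log M)/n}$, which closes the $\sqrt r$ gap left by that work. The upper bounds hold for an arbitrary unknown comparison distribution, once $n$ exceeds the largest feature leverage by a polylogarithmic factor.

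## 1 Introduction

A policy that serves several parties must trade off their interests, and in RLHF those interests are known only through noisy comparisons. Zhong et al. (2024) formalized this problem. They fit party-specific Bradley–Terry–Luce (BTL) rewards with a shared low-rank representation, build a confidence set for each party, and maximize the least favorable welfare over these sets. Their main theorem states that, with probability at least $1-\delta$,

$$\mathtt{SubOpt}(\hat\pi)\lesssim C^*\sqrt{\frac1n\Big(r^2+\frac{dr^2\log d}{M}+\log(M/\delta)\Big)}.\tag{1}$$

They also give a lower bound of order $C^*\sqrt{r/n}$ and leave the gap open.

Neither bound tends to zero as parties are added. This suggests that a collective policy can be no more accurate than the individual reward estimates behind it. However, the lower bound is proved for $M$ identical copies of one dataset, as its authors point out. When parties label independently, their errors may cancel.

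**Example (one alternative, many parties).** Suppose an alternative is worth $1$ to every party, and each party's value is estimated independently as $1\pm n^{-1/2}$ with equal probabilities. As $M\to\infty$, the arithmetic mean of the estimates tends to $1$, the geometric mean to $\sqrt{1-1/n}$, and the minimum to $1-n^{-1/2}$. Subtracting a confidence radius from each estimate moves all three by order $n^{-1/2}$. So per-party pessimism forfeits the cancellation. For Nash welfare, even unbiased reward estimates leave an error that does not decrease with $M$.

This leads to our question:

> *How much does each additional party help in learning a collective policy, and how does the answer depend on the welfare function?*

**Approach.** We estimate the welfare directly and apply pessimism once, after aggregation. First, a randomized gradient recursion gives estimates of each party's parameter whose errors are symmetric about zero, up to a negligible remainder. Second, we substitute independent estimates into a multilinear form of the Taylor series of the logarithm, which removes the bias seen in the example. Third, we control the resulting welfare estimate over all policies at once, with an error proportional to each policy's own coverage coefficient.

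Our contributions are as follows. Rates are stated for fixed $\delta$.

- **Nash welfare at the pooled rate.** We improve (1) to $C^*\sqrt{d/(Mn)}$ and remove the low-rank and diversity assumptions (Theorem 3.5). The same rate holds for Utilitarian welfare and for every fixed finite isoelastic exponent.
- **A matching lower bound.** No method does better, even on instances with a well-conditioned rank-$r$ structure (Theorem 3.6). A shared representation therefore does not improve the minimax rate for these objectives.
- **The Egalitarian rate.** Here the representation does matter. We prove matching bounds of order $C^*\sqrt{(r+dr/M+\log M)/n}$, together with the sharp rate for estimating all party rewards simultaneously (Theorems 3.8 and 3.9).

### 1.1 Related Work

**Offline and heterogeneous RLHF.** Zhu et al. (2023) obtain the single-party rate $C^*\sqrt{d/n}$ by pessimistic maximum likelihood. Park et al. (2024) study personalization and reward aggregation with general representations. For linear representations, their per-party bound has the order of (1) up to logarithms. Their matching rates for aggregation concern finite representation classes of size up to $2^{Mr+1}$, which is a different model from ours. The low-rank contextual analysis of Lee et al. (2026), specialized to $M$ parties, gives the rate $\sqrt{(r+dr/M)/n}$ times a coverage coefficient. All these rates retain a per-party term.

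**Welfare from limited individual feedback.** Gölz et al. (2025) show that one comparison per user may not identify the Utilitarian optimum. For finitely many alternatives, Aiyer and Shao (2026) show that $\Theta(\log(1/\Delta))$ repetitions of a pair within each context are necessary and sufficient to resolve an average-utility gap $\Delta$. Ge et al. (2026) approximate Nash welfare from moments of the voter distribution, using a polynomial approximation of the logarithm. We also use such an approximation. In our setting the comparisons are passive, no pair need ever repeat, and the policy class is arbitrary.

**Shared representations.** Zhong et al. relate their gap to a question of Tripuraneni et al. (2021). Niu et al. (2024) and Cai et al. (2026) have since obtained sharp subspace rates by spectral methods. The latter treat binary responses under Gaussian covariates, where Stein's identity aligns a first-moment estimator with the parameter. Our Egalitarian method is also spectral, but it bounds the error of every party under a general design.

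**Bias reduction.** Bias is a known obstacle to averaging local estimators (Zhang et al., 2013). Estimating a Taylor series by products of independent estimates is an established device (Jiao and Han, 2020; Koltchinskii and Li, 2023). Our recursion uses the identity behind the exponential loss (Friedman et al., 2000), label-dependent thinning as in Fithian and Hastie (2014), and iterate averaging (Polyak and Juditsky, 1992). We analyze it as a contractive Markov chain, following Joulin and Ollivier (2010) and the study of Elo ratings by Olesker-Taylor and Zanetti (2024).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $[M]=\{1,\dots,M\}$. The clipped value of $x$ is $[x]_c=\max\{-c,\min\{c,x\}\}$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the quantities $b$, $C_0$ and $\alpha$ defined below.

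### 2.1 Offline Data and Comparison Model

We work in a contextual bandit with a known state distribution $\rho$ and a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. The reward of party $m$ is $C_0+\langle\theta_m^*,\phi(s,a)\rangle$, where $C_0$ is a fixed normalization. Let $\Theta^*=(\theta^*_1,\dots,\theta^*_M)$.

Each party labels $n$ triples $(s,a_1,a_0)$, drawn from a common unknown distribution $g$. With $X=\phi(s,a_1)-\phi(s,a_0)$, a label $y\in\{0,1\}$ of party $m$ satisfies

$$\mathbb P(y=1\mid X)=\Phi(\langle\theta_m^*,X\rangle),\qquad \Phi(u)=1/(1+e^{-u}).$$

All $Mn$ observations are independent. We write $Z=(2y-1)X$ for the winner's feature minus the loser's, and $\Sigma_*=\mathbb E XX^\top=\mathbb EZZ^\top$.

### 2.2 Social Welfare Function

Let $\Pi$ be a policy class. A policy $\pi$ has mean feature $\mu(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi(s)}\phi(s,a)$ and party values $V_m(\pi)=C_0+\langle\theta^*_m,\mu(\pi)\rangle$.

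For $\alpha\in(-\infty,1]$, let $f(x)=x^\alpha/\alpha$, or $f(x)=\log x$ if $\alpha=0$. The isoelastic welfare is

$$J(\pi)=f^{-1}(F(\pi)),\qquad F(\pi)=\frac1M\sum_{m=1}^Mf(V_m(\pi)).$$

Nash welfare is the case $\alpha=0$, and Utilitarian welfare is the case $\alpha=1$. Egalitarian welfare is $J(\pi)=\min_mV_m(\pi)$.

We assume that maxima over $\Pi$ are attained. For the objective under discussion, let $\pi^*$ maximize $J$ and put

$$\mathtt{SubOpt}(\pi)=J(\pi^*)-J(\pi),\qquad C^*=\|\mu(\pi^*)\|_{\Sigma_*^{-1}}.$$

## 3 Minimax Rates in the Reward-Representable Regime

We use three assumptions. Among our upper bounds, only those in Section 3.4 involve the third.

**Assumption 3.1 (Bounded rewards).** For a known $b\in(0,C_0)$, we have $|\langle\theta_m^*,\phi(s,a)\rangle|\le b$ for all $m,s,a$.

**Assumption 3.2 (Feature design).** The matrix $\Sigma_*$ is invertible. For a known $\Lambda$, we have $4\|\phi(s,a)\|^2_{\Sigma_*^{-1}}\le\Lambda$ for all $s,a$.

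Let $h_m$ be the $m$-th diagonal entry of the orthogonal projector onto the row space of $\Theta^*$. Then $h_m\le1$ and $\sum_mh_m=\operatorname{rank}\Theta^*$.

**Assumption 3.3 (Low rank and diversity).** We have $\operatorname{rank}\Theta^*\le r\le\min\{d,M\}$ and $\max_mh_m\le\kappa r/M$.

The assumptions of Zhong et al. (2024) imply all three. Their bounds $\|\theta^*_m\|\le B$, $\|\phi\|\le L$ and $\Sigma_*\succeq C_{\min}I$ give $b=BL$ and $\Lambda=4L^2/C_{\min}$. Their conditions $\|\theta_m^*\|\asymp1$ and $\sigma_1(\Theta^*)\asymp\sigma_r(\Theta^*)$ give $\kappa=O(1)$, because $h_m\le\|\theta^*_m\|^2/\sigma_r^2(\Theta^*)$.

Throughout the upper bounds, $\delta\in(0,1)$ and

$$n\ge C_1\Lambda\log^3(e\Lambda/\delta)\tag{2}$$

for a sufficiently large constant $C_1$. We always have $\Lambda\ge d$, and $\Lambda\asymp d$ for well-spread features.

### 3.1 Debiased Pessimistic Nash Welfare Algorithm

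The algorithm applies to any finite $\alpha$. Split each party's data into Parts I, II and III, each containing at least $n/4$ comparisons. Part III is reserved for Section 3.4. Set

$$k=\big\lfloor (n/(32\Lambda))^{1/3}\big\rfloor,\qquad N=\lceil\Lambda k\rceil,\qquad T_j=\lceil k^2/j^2\rceil\quad(j\in[k]).$$

**Step 1: Whitening.** Let $\hat\Sigma$ be the average of $XX^\top$ over Part I of all parties. If it is singular, return any policy. Otherwise replace $\phi$ by $(2\hat\Sigma)^{-1/2}\phi$ and $\theta$ by $(2\hat\Sigma)^{1/2}\theta$. Rewards, $C^*$, $\Lambda$ and $h_m$ are unchanged. All later steps use these coordinates.

**Step 2: Base estimators.** Let $\beta=2b+1$. For $u\in\mathbb R$ and $U\in[0,1]$, define

$$p(u)=\tfrac12e^{-([u]_\beta+\beta)/2},\qquad Q(p,U)=\begin{cases}\frac{U}{1-p}-\frac12,&U\le1-p,\\[2pt] \frac32-\frac{1-U}{p},&U>1-p,\end{cases}$$

$$\psi(u,U)=Q(p(u),U)-(u-[u]_\beta).$$

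For uniform $U$, the variable $Q(p,U)$ is distributed as a $\mathrm{Bernoulli}(p)$ variable plus an independent $\mathrm{Unif}[-\frac12,\frac12]$ variable.

For each $m\in[M]$ and $j\in[k]$, start from $\theta_0=0$ and take $k+T_j$ steps of

$$\theta_{t+1}=\theta_t+\frac1N\sum_{i=1}^NZ_i\,\psi(\langle\theta_t,Z_i\rangle,U_i)+\frac{G}{\sqrt N}.\tag{3}$$

Each step uses $N$ unused comparisons from Part II of party $m$, fresh uniform variables $U_i$, and a fresh $G\sim\mathcal N(0,I_d)$. Let $\tilde\theta_{m,j}$ be the average of the last $T_j$ iterates. Each party uses at most $4k^2N\le8\Lambda k^3\le n/4$ comparisons.

The three sources of randomness have separate roles. The Bernoulli part makes the error symmetric, the uniform part makes the update contractive, and the Gaussian part gives concentration.

**Step 3: Welfare estimation.** Expand $f(C_0+v)=\sum_{l\ge0}f_lv^l$ for $|v|<C_0$, and let $\omega=\min\{1,(C_0-b)/2\}$. Define

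$$P(w_1,\dots,w_k)=\sum_{l=0}^kf_l\,w_1\cdots w_l,\qquad \hat F(\pi)=\frac1M\sum_{m=1}^MP\Big(\big([\langle\tilde\theta_{m,j},\mu(\pi)\rangle]_{b+\omega}\big)_{j\in[k]}\Big).$$

**Step 4: Pessimistic policy optimization.** With the constants $K,c_1$ of Theorem 3.4, return

$$\hat\pi\in\arg\max_{\pi\in\Pi}\big\{\hat F(\pi)-K\varepsilon\|\mu(\pi)\|\big\},\qquad \varepsilon=\sqrt{\frac{d+\log(1/\delta)}{Mn}}+e^{-c_1(n/\Lambda)^{1/3}}.$$

### 3.2 Sub-optimality

We first bound the error of the welfare estimate.

**Theorem 3.4.** Suppose Assumptions 3.1 and 3.2 and condition (2) hold. There are constants $K,c_1>0$ such that, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies

$$|\hat F(\pi)-F(\pi)|\le K\varepsilon\|\mu(\pi)\|\le K\varepsilon\|\mu(\pi)\|_{\Sigma_*^{-1}}.$$

*Proof sketch.* Up to a negligible remainder, the errors $\tilde\theta_{m,j}-\theta_m^*$ are independent and symmetric. Since $P$ is multilinear, they contribute almost no bias. A vector contraction inequality then controls all policies and all coverage scales together. The full proof is in Appendices A.2 and A.3. ∎

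**Theorem 3.5 (Main result).** Fix $\alpha\in(-\infty,1]$. Under the conditions of Theorem 3.4, with probability at least $1-\delta$,

$$\mathtt{SubOpt}(\hat\pi)\lesssim C^*\Bigg(\sqrt{\frac{d+\log(1/\delta)}{Mn}}+e^{-c_1(n/\Lambda)^{1/3}}\Bigg).$$

In particular, if $n\ge C_1\Lambda\log^3(eM\Lambda/\delta)$, then

$$\mathtt{SubOpt}(\hat\pi)\lesssim C^*\sqrt{\frac{d+\log(1/\delta)}{Mn}}.$$

*Proof.* On the event of Theorem 3.4,

$$F(\hat\pi)\ge\hat F(\hat\pi)-K\varepsilon\|\mu(\hat\pi)\|\ge\hat F(\pi^*)-K\varepsilon\|\mu(\pi^*)\|\ge F(\pi^*)-2K\varepsilon C^*.$$

The derivative $f'$ is bounded below by a positive constant on $[C_0-b,C_0+b]$, which gives the first claim. For large $C_1$, the stronger sample-size condition makes the exponential term at most $(Mn)^{-1/2}$. ∎

Under (2) alone, the exponential term is at most $n^{-1/2}$. So the bound is never worse than (1) by more than a constant factor, however large $M$ is. Zhong et al. define $C^*$ through the party-specific empirical covariances. By the matrix Chernoff bound in Appendix A.1, our coefficient is at most $\sqrt2$ times theirs with probability at least $1-\delta$.

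For the lower bounds, let $\mathrm{CB}(M,d,r,\mathcal C)$ be the family of instances with the following properties: $\Pi$ consists of all deterministic policies, $C^*\le\mathcal C$, and Assumptions 3.1–3.3 hold with $\Lambda=16\max\{d,\mathcal C^2\}$ and $\kappa=11$.

**Theorem 3.6 (Lower bound).** Let $r\ge1$, $d\ge2r$, $M\ge r$, $\mathcal C\ge16$ and $n\ge C\mathcal C^2(d+\log M)$. For every $\alpha\le1$ and every algorithm, there is an instance in $\mathrm{CB}(M,d,r,\mathcal C)$ on which, with probability at least $1/7$,

$$\mathtt{SubOpt}(\hat\pi)\gtrsim\mathcal C\sqrt{\frac d{Mn}}.$$

The proof is in Appendix A.5. It uses independent datasets and parameter matrices of rank exactly $r$ with bounded condition number. Theorems 3.5 and 3.6 together identify the minimax rate. They also show that the $\sqrt{r/n}$ lower bound for duplicated data does not extend to independent data when $M\gg d/r$.

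### 3.3 Efficiency Guarantee

Following Zhong et al. (2024), call a policy *$\tau$-approximate Pareto efficient* if no policy in $\Pi$ multiplies one party's value by at least $1+\tau$ while lowering nobody's value.

**Corollary 3.7.** For Nash welfare, on the event of Theorem 3.5, $\hat\pi$ is $\tau$-approximate Pareto efficient for every $\tau>\exp(CMC^*\varepsilon)-1$.

*Proof.* An improving policy would give $J(\pi^*)\ge(1+\tau)^{1/M}J(\hat\pi)$. This forces $\log(1+\tau)\le M\,\mathtt{SubOpt}(\hat\pi)/(C_0-b)\le CMC^*\varepsilon$. ∎

For large $n$ and fixed $\delta$, the threshold has order $C^*\sqrt{Md/n}$. The earlier threshold is $M$ times the right side of (1).

### 3.4 Comparison with Egalitarian Welfare

A minimum can depend on a single party, so errors no longer cancel. We now use the shared representation.

Let $\hat S$ be the projector onto the top $r$ left singular vectors of $(\tilde\theta_{1,1},\dots,\tilde\theta_{M,1})$. Put $\bar\psi(u)=\mathbb E_U\psi(u,U)=p(u)-(u-[u]_\beta)$. Let $g_m(\theta)$ be the average of $Z\bar\psi(\langle\theta,Z\rangle)$ over Part III of party $m$. Define $\hat\theta_m$ as the solution of

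$$\hat S g_m(\theta)=0,\qquad\theta\in\operatorname{range}\hat S.$$

Since $\bar\psi$ is decreasing, this is the optimality condition of a convex problem.

**Theorem 3.8.** Suppose Assumptions 3.1 and 3.2 hold, $\operatorname{rank}\Theta^*\le r\le\min\{d,M\}$, and $n\ge C_1\Lambda(\log^3(e\Lambda/\delta)+\log M)$. With probability at least $1-\delta$, every $m\in[M]$ satisfies

$$\|\hat\theta_m-\theta^*_m\|_{\Sigma_*}\lesssim\sqrt{\frac{r+(d+M)h_m+\log(M/\delta)}n}.$$

Under Assumption 3.3, the error is therefore at most

$$\Gamma:=C\sqrt{\frac{\kappa(r+dr/M)+\log(M/\delta)}{n}}.$$

*Proof sketch.* The base errors are nearly centered, so their matrix has spectral norm $O(\sqrt{(d+M)/n})$. Using this norm instead of the Frobenius norm saves the factor $r$. The full proof is in Appendix A.4. ∎

Let $\hat\pi_{\mathrm E}$ maximize $\min_m\langle\hat\theta_m,\mu(\pi)\rangle-2\Gamma\|\mu(\pi)\|$ over $\Pi$.

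**Theorem 3.9.** For Egalitarian welfare, the following hold.

1. Under the conditions of Theorem 3.8 and Assumption 3.3, $\mathtt{SubOpt}(\hat\pi_{\mathrm E})\le4C^*\Gamma$ with probability at least $1-\delta$.
2. Under the conditions of Theorem 3.6 with $r\ge2$, every algorithm has an instance in $\mathrm{CB}(M,d,r,\mathcal C)$ on which, with probability at least $1/7$,
$$\mathtt{SubOpt}(\hat\pi)\gtrsim\mathcal C\sqrt{\frac{r+dr/M+\log M}n}.$$
The same lower bound without the factor $\mathcal C$ holds for $\max_m\|\hat\theta_m-\theta_m^*\|_{\Sigma_*}$, for every estimator.

The two parts are proved in Appendices A.4 and A.5.

## 4 Conclusion

The choice of welfare function changes the statistical difficulty of collective alignment. Nash and Utilitarian policies can be learned at the rate of the pooled sample, whether or not the parties share any structure. An Egalitarian policy retains an error of order $\sqrt{(r+\log M)/n}$ that additional parties cannot remove.

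## 5 Discussion

**Sample size.** Zhong et al. assume $n\gg d+\log(M/\delta)$ and treat $L$ and $C_{\min}$, hence $\Lambda$, as constants. Under that convention and for fixed $\delta$, their condition implies both (2) and the condition of Theorem 3.8. With all parameters explicit, we require $\Lambda\log^3(e\Lambda/\delta)$ comparisons per party, which is more demanding in $\log(1/\delta)$. We do not determine the Nash rate when $\log M$ is much larger than $(n/\Lambda)^{1/3}$.

**Computation.** The estimators, and the pessimistic objective at a given $\mu(\pi)$, can be computed in polynomial time. We make no such claim for the maximization over $\Pi$.

**Future work.** Our constants grow exponentially in $b$, as do those of the earlier likelihood analysis. The constants for isoelastic welfare also grow as $\alpha\to-\infty$. The transition between the two rates when $\alpha$ varies with $M$ and $n$ remains open.

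## A Technical Details

### A.1 Conventions and Standard Tools

We use two published results, along with textbook concentration and covering bounds.

**Matrix Chernoff (Tropp, 2012).** If $\|X\|^2_{\Sigma_*^{-1}}\le\Lambda$, the average of $n'$ independent copies of $XX^\top$ lies between $\Sigma_*/2$ and $2\Sigma_*$ with probability at least $1-2de^{-n'/(8\Lambda)}$.

**Vector contraction (Maurer, 2016).** Let $A_m$ be real-valued and $B_m$ vector-valued functions on a countable set, with $|A_m(x)-A_m(x')|\le\|B_m(x)-B_m(x')\|$. For independent Rademacher signs $\sigma_m$ and $\sigma_{ml}$,

$$\mathbb E\sup_x\sum_m\sigma_mA_m(x)\le\sqrt2\,\mathbb E\sup_x\sum_{m,l}\sigma_{ml}B_m(x)_l.$$

The processes below are continuous, so their index sets may be replaced by countable dense subsets.

By (2), we have $\Sigma_*/2\preceq\hat\Sigma\preceq2\Sigma_*$ with probability at least $1-\delta/4$. In Appendices A.2–A.4 we condition on Part I and assume this event. In whitened coordinates,

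$$\tfrac14I\preceq\Sigma_*\preceq I,\quad\|Z\|^2\le\Lambda,\quad\|\theta_m^*\|\le4b,\quad\|\mu(\pi)\|\le\|\mu(\pi)\|_{\Sigma_*^{-1}}\le\sqrt\Lambda.\tag{4}$$

We have $n\le256\Lambda k^3$. Taking $C_1$ large makes $k/\log(e\Lambda/\delta)$ exceed any given constant. Hence any fixed polynomial factor in $n$, $\Lambda$ and $1/\delta$ can be absorbed into $e^{-ck}$ by decreasing $c$. We do so without further comment.

**Definition A.1.** A random vector $e\in\mathbb R^d$ is *$\nu$-concentrated* if $e\overset d=-e$ and, for every 1-Lipschitz function $\Psi$,

$$\mathbb E\exp\big(\lambda(\Psi(e)-\mathbb E\Psi(e))\big)\le\exp(\lambda^2/\nu)\qquad\text{for }|\lambda|\le\nu/\sqrt\Lambda.$$

We record three consequences. First, applying the definition to coordinates gives $\mathbb E\|e\|^2\le2d/\nu$.

Second, suppose $\nu\ge\Lambda$, $\|u\|\le1$ and $0<w\le1$. Using $y_+^2\le2\lambda^{-2}e^{\lambda y}$ with $\lambda=w\nu/(2\sqrt\Lambda)$ gives

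$$\mathbb E\big(|\langle e,u\rangle|-w/\sqrt\Lambda\big)_+^2\le16w^{-2}\exp\big(-w^2\nu/(4\Lambda)\big).\tag{5}$$

Third, let the vectors $e_l$ be independent and $\nu_l$-concentrated, and let $\Psi$ be $L_l$-Lipschitz in $e_l$. Reveal the vectors one at a time. This bounds the log moment generating function of $\Psi-\mathbb E\Psi$ by $\lambda^2\sum_lL_l^2/\nu_l$ whenever $|\lambda|\le\min_l\nu_l/(L_l\sqrt\Lambda)$. Thus, with probability at least $1-e^{-y}$,

$$\Psi\le\mathbb E\Psi+2\sqrt{y\sum\nolimits_lL_l^2/\nu_l}+y\sqrt\Lambda\,\max_l(L_l/\nu_l).\tag{6}$$

### A.2 The Base Estimators

**Lemma A.2 (One step).** Let $V_1,\dots,V_N$ be i.i.d. with $\|V_i\|\le2\sqrt\Lambda$ and $\mathbb EV_iV_i^\top\preceq4I$, where $N\ge4\Lambda$. Let $Y=N^{-1}\sum_iV_i+G/\sqrt N$, with $G$ an independent standard Gaussian vector. For every 1-Lipschitz $\Psi$ and $|\lambda|\le N/(4\sqrt\Lambda)$,

$$\mathbb E\exp\big(\lambda(\Psi(Y)-\mathbb E\Psi(Y))\big)\le\exp(8\lambda^2/N).$$

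*Proof.* Reveal $V_1,\dots,V_N$ and then $G$. Fix $i$, condition on $V_1,\dots,V_{i-1}$, and put $w=V_i/\sqrt N$. Then $\|w\|\le1$ and $\mathbb Eww^\top\preceq(4/N)I$.

After averaging over $V_{i+1},\dots,V_N$, the $i$-th martingale difference has the form $h(w)-\mathbb Eh(w)$, where $h(w)=\mathbb E_G\Psi_0(G+w)$ for an $N^{-1/2}$-Lipschitz function $\Psi_0$. We may assume $\mathbb E\Psi_0(G)=0$. Then $|h(w)|\le2\sqrt\Lambda/N$, and the Gaussian Poincaré inequality gives $\mathbb E\Psi_0(G)^2\le1/N$.

A Gaussian change of measure gives

$$h(w)=\mathbb E_G\big[\Psi_0(G)\big(e^{\langle w,G\rangle-\|w\|^2/2}-1\big)\big].$$

Multiply by $h(w)$, average over $w$, and apply Cauchy–Schwarz in $G$. With $w'$ an independent copy of $w$,

$$(\mathbb Eh^2)^2\le\frac1N\mathbb E\big[h(w)h(w')(e^{\langle w,w'\rangle}-1)\big]=\frac1N\sum_{l\ge1}\frac{\|\mathbb E[h(w)w^{\otimes l}]\|_F^2}{l!}.$$

Let $S$ be an order-$l$ tensor with $\|S\|_F=1$, and let $S[w]$ be its contraction with $w$ in one index. Since $\|w\|\le1$,

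$$\mathbb E\langle S,w^{\otimes l}\rangle^2\le\mathbb E\|S[w]\|_F^2\le4/N.$$

By duality and Cauchy–Schwarz, each numerator in the series is at most $(4/N)\mathbb Eh^2$. Therefore $\mathbb Eh^2\le4(e-1)/N^2\le7/N^2$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, each of the $N$ differences contributes a factor of at most $\exp(7\lambda^2/N^2)$. Gaussian concentration contributes $\exp(\lambda^2/(2N))$. ∎

**Lemma A.3.** There is a decomposition $\tilde\theta_{m,j}=\theta_m^*+e_{m,j}+e'_{m,j}$ in which the $e_{m,j}$ are independent and $\nu_j$-concentrated, with

$$\nu_j\ge c\max\{\Lambda k,\ n/j^2\},\qquad\mathbb E\|e'_{m,j}\|^2\le e^{-ck}.$$

*Proof.* Fix $m,j$ and write $\theta^*=\theta_m^*$. Put $u_i=\langle\theta^*,Z_i\rangle$ and $\chi(x)=x-[x]_1$. The error $\Delta_t=\theta_t-\theta^*$ evolves under the random map $\mathcal T$ below. For the analysis we introduce a second map $\mathcal T^\circ$, driven by the same randomness:

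$$\mathcal T(\Delta)=\Delta+\frac1N\sum_iZ_i\psi\big(u_i+\langle\Delta,Z_i\rangle,U_i\big)+\frac G{\sqrt N},$$

$$\mathcal T^\circ(\Delta)=\Delta+\frac1N\sum_iZ_i\psi\big(u_i+[\langle\Delta,Z_i\rangle]_1,U_i\big)-\mathbb E_Z\big[Z\chi(\langle\Delta,Z\rangle)\big]+\frac G{\sqrt N}.$$

Let $\Delta_t^\circ$ evolve under $\mathcal T^\circ$ from $\Delta_0^\circ=0$. Define $e_{m,j}$ as its average over the last $T_j$ iterates. Different pairs $(m,j)$ use disjoint data and fresh randomness, so these vectors are independent.

Since $|u_i|\le2b$, the first argument of $\psi$ in $\mathcal T^\circ$ always lies in $[-\beta,\beta]$. On that interval, $\psi(u,U)=Q(p(u),U)$ and $|\psi|\le3/2$.

**Step 1: Symmetry.** The function $\Phi(u)e^{-u/2}=1/(2\cosh(u/2))$ is even. Conditioning on $X$ therefore shows that, for bounded $h$,

$$\mathbb E\big[e^{-\langle\theta^*,Z\rangle/2}h(Z)\big]=\mathbb E\big[e^{-\langle\theta^*,Z\rangle/2}h(-Z)\big].\tag{7}$$

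Let $V(\Delta)$ be one summand in $\mathcal T^\circ(\Delta)$, and let $W\sim\mathrm{Unif}[-\frac12,\frac12]$ be independent of $Z$. By the law of $Q$,

$$\mathbb Eh(V(\Delta))=\mathbb Eh(WZ)+\tfrac12e^{-\beta/2}\,\mathbb E\Big[e^{-\langle\theta^*,Z\rangle/2}e^{-[\langle\Delta,Z\rangle]_1/2}\big(h((1+W)Z)-h(WZ)\big)\Big].$$

Apply the symmetry of $W$ to the first term and (7) to the second. The right side becomes $\mathbb Eh(-V(-\Delta))$. Also, $\chi$ is odd and $G$ is symmetric. Hence $\mathcal T^\circ(-\Delta)\overset d=-\mathcal T^\circ(\Delta)$, and the process $(\Delta^\circ_t)$ has the same law as $(-\Delta_t^\circ)$.

**Step 2: Contraction.** The function $Q$ is continuous in $p$, and $0\le\partial_pQ\le1/p$ almost everywhere for $p\le1/2$. On $(-\beta,\beta)$ we have $p'=-p/2$. It follows that $\psi(\cdot,U)$ is nonincreasing and 1-Lipschitz. Moreover, $\bar\psi$ has slopes in $[-1,-\gamma_0]$, where $\gamma_0=e^{-\beta}/4$.

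Fix two starting points with difference $D$. Under either map, the difference of their images is

$$D_+=D-\frac1N\sum_i\ell_iZ_iZ_i^\top D-\mathbb E[\ell'ZZ^\top]D.$$

Here $\ell_i\ge0$ is minus the divided difference of the $\psi$ term, viewed as a function of $\langle\Delta,Z_i\rangle$. The quantity $\ell'\ge0$ is the divided difference of $\chi$ for $\mathcal T^\circ$, and is zero for $\mathcal T$. In both cases $\ell+\ell'\le1$ and $\mathbb E[\ell+\ell'\mid Z]\ge\gamma_0$. When the two arguments coincide, set $\ell=1$ and $\ell'=0$.

The matrix $A=\mathbb E[(\ell+\ell')ZZ^\top]$ thus satisfies $(\gamma_0/4)I\preceq A\preceq I$. Separating mean and variance gives

$$\mathbb E\|D_+\|^2\le\|(I-A)D\|^2+\frac\Lambda ND^\top AD\le\|D\|^2-\tfrac12D^\top AD\le(1-\gamma)^2\|D\|^2,\tag{8}$$

where $\gamma=\gamma_0/16$.

**Step 3: Concentration.** Let $e$ be the average of $\Delta^\circ_s$ over a window $I$ of $T$ consecutive times, and let $\Psi$ be 1-Lipschitz. By (8), the conditional expectation of $\Psi(e)$ given the path up to time $t$ is Lipschitz in $\Delta_t^\circ$ with constant

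$$L_t=\frac1T\sum_{s\in I,\ s\ge t}(1-\gamma)^{s-t}.$$

We have $L_t\le1/(\gamma T)$ and $\sum_tL_t\le1/\gamma$, so $\sum_tL_t^2\le1/(\gamma^2T)$. Apply Lemma A.2 conditionally at each time. Together with Step 1, this shows that $e$ is $(\gamma^2NT/8)$-concentrated.

We may therefore take $\nu_j=\gamma^2NT_j/8$. The stated lower bound follows from $NT_j\ge\max\{\Lambda k,\Lambda k^3/j^2\}$.

**Step 4: Comparing the two chains.** Step 3 with $T=1$, and (5) with $w=1$, give $\mathbb E\chi(\langle\Delta^\circ_t,Z\rangle)^2\le e^{-ck}$ for an independent $Z$. Since $\psi$ is 1-Lipschitz,

$$\|\mathcal T(\Delta)-\mathcal T^\circ(\Delta)\|\le\sqrt\Lambda\Big(\frac1N\sum_i|\chi(\langle\Delta,Z_i\rangle)|+\mathbb E_Z|\chi(\langle\Delta,Z\rangle)|\Big).$$

Let $E_t=(\mathbb E\|\Delta_t-\Delta_t^\circ\|^2)^{1/2}$. By (8) and Minkowski's inequality,

$$E_{t+1}\le(1-\gamma)E_t+e^{-ck},\qquad E_0\le4b.$$

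Thus $E_t\le e^{-ck}$ for $t\ge k$. Averaging over the last $T_j$ iterates gives the bound on $e'_{m,j}$. ∎

### A.3 Proof of Theorem 3.4

The series for $f(C_0+v)$ has radius of convergence at least $C_0>b+\omega$. Hence there is a constant $q\in(0,1)$ with $|f_l|(b+\omega)^l\le Cq^{2l}$. On the cube $[-b-\omega,b+\omega]^k$, and for $|v|\le b$, this gives

$$|\partial_jP|\le Cq^j,\qquad|\partial_i\partial_jP|\le Cq^{i+j},\qquad|P(v\mathbf 1)-f(C_0+v)|\le C|v|q^k.\tag{9}$$

**Step 1: A normalized process.** The claim is trivial when $\mu(\pi)=0$. Otherwise write $\mu(\pi)=Ru$, where $\|u\|=1$ and $R=t\sqrt\Lambda$ with $t\in(0,1]$. The vector $(\langle\theta_m^*,\mu(\pi)\rangle)_m$ belongs to

$$\mathcal V=\{\Theta^{*\top}x:x\in\mathbb R^d\}\cap[-b,b]^M.$$

For $v\in[-b,b]$ and $\xi\in\mathbb R^k$, put $\zeta_j=[\xi_j]_{\omega/\sqrt\Lambda}$. Then $v\mathbf 1+R\zeta$ lies in the cube. Define

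$$H(v,t,\xi)=\frac{P(v\mathbf 1+R\zeta)-P(v\mathbf 1)}R=\int_0^1\sum_j\zeta_j\,\partial_jP(v\mathbf 1+st\sqrt\Lambda\,\zeta)\,ds,$$

$$H^\pm(v,t,\xi)=\pm H(v,t,\xi)+C\sum_jq^j\big(|\xi_j|-\omega/\sqrt\Lambda\big)_+.$$

Let $\xi_m(u)=(\langle e_{m,j},u\rangle)_{j\in[k]}$ and

$$Y^\pm=\sup_{\|u\|=1,\ t\in(0,1],\ v\in\mathcal V}\ \frac1M\sum_mH^\pm(v_m,t,\xi_m(u)).$$

Clipping is 1-Lipschitz, and $|\langle\theta_m^*,\mu(\pi)\rangle|\le4bR$. So (9) gives, for every policy,

$$\pm\frac{\hat F(\pi)-F(\pi)}{\|\mu(\pi)\|}\le Y^\pm+\frac CM\sum_{m,j}q^j\|e'_{m,j}\|+Cq^k.\tag{10}$$

**Step 2: Bias.** Fix $(u,t,v)$. The clipped coordinates of $\xi_m(u)$ are independent and symmetric. Since $P$ is multilinear, $\mathbb EH(v_m,t,\xi_m(u))=0$. By (5) and $\nu_j\ge c\Lambda k$, we obtain $\mathbb EH^\pm(v_m,t,\xi_m(u))\le e^{-ck}$.

**Step 3: Expected supremum.** By (9), the derivative of $H$ in $\zeta_j$ is at most $Cq^j$ in absolute value. Its derivatives in $v$ and $t$ are at most $C\sum_jq^j|\xi_j|$ in absolute value. For the derivative in $t$, this uses $\sqrt\Lambda|\zeta_i|\le\omega$.

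Now use $(v-v')\xi_j=(v\xi_j-v'\xi_j')-v'(\xi_j-\xi_j')$, and the same identity for $t$. We obtain

$$|H^\pm(v,t,\xi)-H^\pm(v',t',\xi')|\le C\sum_jq^j\big(|\xi_j-\xi_j'|+|v\xi_j-v'\xi'_j|+|t\xi_j-t'\xi'_j|\big).$$

By Cauchy–Schwarz, the right side is at most a constant times the Euclidean distance between the corresponding vectors $\big(q^{j/2}(\xi_j,v\xi_j,t\xi_j)\big)_{j\in[k]}$.

Apply symmetrization and then vector contraction. The random signs can be absorbed into the independent symmetric vectors $e_{m,j}$, so

$$\mathbb EY^\pm\le e^{-ck}+\frac CM\sum_jq^{j/2}\Big(\mathbb E\Big\|\sum_me_{m,j}\Big\|+\mathbb E\sup_{v\in\mathcal V}\Big\|\sum_mv_me_{m,j}\Big\|\Big).$$

The first expectation is at most $\sqrt{2Md/\nu_j}$.

For the second, $\mathcal V$ is a sup-norm ball of radius $b$ in a space of dimension at most $D=\min\{d,M\}$. It has a $(b/2)$-net of at most $5^D$ points, and the supremum is at most twice the maximum over this net. For each net point, $\|\sum_mv_me_{m,j}\|/b$ has mean at most $\sqrt{2Md/\nu_j}$ and is 1-Lipschitz in each $e_{m,j}$.

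Use the moment generating function bound preceding (6) at $\lambda=\sqrt{D\nu_j/M}$. This value is admissible because $\lambda\le\sqrt{\nu_j}\le\nu_j/\sqrt\Lambda$. The second expectation is then at most

$$2b\Big(\sqrt{2Md/\nu_j}+\frac{D\log5}\lambda+\frac{\lambda M}{\nu_j}\Big)\lesssim\sqrt{Md/\nu_j}.$$

Since $\nu_j\ge cn/j^2$, summing over $j$ gives $\mathbb EY^\pm\lesssim\sqrt{d/(Mn)}+e^{-ck}$.

**Step 4: Finishing the proof.** The variable $Y^\pm$ is $(Cq^j/M)$-Lipschitz in $e_{m,j}$. Apply (6) with $y=\log(8/\delta)\le n/\Lambda$. With probability at least $1-\delta/4$, both signs satisfy

$$Y^\pm-\mathbb EY^\pm\lesssim\sqrt{\frac y{Mn}}+\frac{y\sqrt\Lambda}{Mn}\lesssim\sqrt{\frac y{Mn}}.$$

By Lemma A.3 and Markov's inequality, the middle term of (10) is at most $e^{-ck}$ with probability at least $1-\delta/4$. Combining these bounds with the event (4), and using $k\asymp(n/\Lambda)^{1/3}$, proves the theorem. ∎

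### A.4 Proofs of Theorem 3.8 and Theorem 3.9(1)

The next lemma uses a decomposition into sparse vectors, in the style of Adamczak et al. (2010).

**Lemma A.4.** Let $e_1,\dots,e_M$ be independent and $\nu$-concentrated, and let $1\le y\le\nu/\Lambda$. With probability at least $1-e^{-y}$,

$$\|(e_1,\dots,e_M)\|\lesssim\sqrt{(d+M+y)/\nu}.$$

*Proof.* Let $Y=\sqrt\nu\,(e_1,\dots,e_M)$. Let $\mathcal N$ be the set of points of $(2\sqrt M)^{-1}\mathbb Z^M$ in the unit ball. Rounding toward zero shows that $\|Y\|\le2\max_{x\in\mathcal N}\|Yx\|$. Counting supports and comparing volumes shows that at most $\exp(C_2s\log(eM/s))$ points of $\mathcal N$ have at most $s$ nonzero coordinates, for an absolute constant $C_2$.

Let $x',z$ be fixed vectors with disjoint supports and $\|z\|\le1$. Condition on $Yx'$ and apply (6). With probability at least $1-e^{-y'}$,

$$\|Y(x'+z)\|\le\sqrt{\|Yx'\|^2+2d\|z\|^2}+2\sqrt{y'}+y'\|z\|_\infty/\sqrt y.\tag{11}$$

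Put $s_j=\min\{2^j\lceil y\rceil,M\}$ for $j=0,1,\dots$, stopping at the first index with $s_j=M$. Let $\ell_j=\log(eM/s_j)$.

For $x\in\mathcal N$, let $x^{(j)}$ retain its $s_j$ largest coordinates in absolute value, with ties broken by index. Set $x^{(-1)}=0$. Note that $x^{(j)}\in\mathcal N$ and that it determines $x^{(j-1)}$. Apply (11) with

$$x'=x^{(j-1)},\qquad z=x^{(j)}-x^{(j-1)},\qquad y'=(C_2+1)s_j\ell_j+y.$$

A union bound over all $j$ and all values of $x^{(j)}$ gives total failure probability at most $\sum_je^{-s_j-y}\le e^{-y}$.

For $j\ge1$ we have $s_j\ge y$ and $\|z\|_\infty\le\sqrt{2/s_j}$. The last two terms of (11) are then $O(\sqrt{s_j}\,\ell_j)$. For $j=0$ we have $s_0\le2y$, so they are $O(\sqrt{s_0}\,\ell_0+\sqrt y)$.

Iterate (11), using $\sqrt{(A+B)^2+D^2}\le\sqrt{A^2+D^2}+B$ for $B\ge0$ and the disjointness of the supports. This gives

$$\|Yx\|\le\sqrt{2d}\,\|x\|+C\sqrt y+C\sum_j\sqrt{s_j}\,\ell_j.$$

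Finally, $\sqrt{s_j}\,\ell_j\lesssim(Ms_j)^{1/4}$, so the sum is $O(\sqrt M)$. ∎

*Proof of Theorem 3.8.* **Step 1: The subspace.** Let $\tilde\Theta=(\tilde\theta_{1,1},\dots,\tilde\theta_{M,1})$ and $E=\tilde\Theta-\Theta^*$. Apply Lemma A.4 to the vectors $e_{m,1}$, and Markov's inequality to $\sum_m\|e'_{m,1}\|^2$. With probability at least $1-\delta/4$,

$$\|E\|\lesssim\sqrt{(d+M+\log(1/\delta))/n}.$$

By Weyl's inequality,

$$\|(I-\hat S)\Theta^*\|\le\sigma_{r+1}(\tilde\Theta)+\|E\|\le2\|E\|.$$

Let $x_m$ be the projection of the $m$-th coordinate vector onto the row space of $\Theta^*$. Then $\theta_m^*=\Theta^*x_m$ and $\|x_m\|^2=h_m$. Hence

$$\|(I-\hat S)\theta_m^*\|\le2\sqrt{h_m}\,\|E\|.\tag{12}$$

**Step 2: The refit.** Let $\hat\Sigma_m$ be the average of $XX^\top$ over Part III of party $m$. By matrix Chernoff, $I/8\preceq\hat\Sigma_m\preceq2I$ for all $m$ with probability at least $1-\delta/4$. The refitting problem is then strongly convex, so $\hat\theta_m$ exists and is unique.

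Put $D=\hat\theta_m-\hat S\theta_m^*$. The slopes of $\bar\psi$ lie in $[-1,-\gamma_0]$, and $\langle D,g_m(\hat\theta_m)\rangle=0$. Therefore

$$\gamma_0\|D\|_{\hat\Sigma_m}^2\le\langle D,g_m(\hat S\theta^*_m)\rangle\le\|D\|\,\|\hat Sg_m(\theta_m^*)\|+\|D\|_{\hat\Sigma_m}\|(I-\hat S)\theta^*_m\|_{\hat\Sigma_m}.$$

It follows that $\|D\|\lesssim\|\hat Sg_m(\theta^*_m)\|+\|(I-\hat S)\theta_m^*\|$.

The summands of $g_m(\theta_m^*)$ have the form $X_i\eta_i$ with $|\eta_i|\le1/2$. They satisfy $\mathbb E[\eta_i\mid X_i]=0$, because $\Phi(u)p(u)=\Phi(-u)p(-u)$ for $|u|\le\beta$.

Condition on $\hat S$ and on the vectors $X_i$ in Part III. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $\operatorname{range}\hat S$, which has at most $5^r$ points. With probability at least $1-\delta/4$, every $m$ satisfies

$$\|\hat Sg_m(\theta_m^*)\|\lesssim\sqrt{(r+\log(M/\delta))/n}.$$

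Combining this with (12), $h_m\le1$ and $\Sigma_*\preceq I$ proves the theorem. ∎

*Proof of Theorem 3.9(1).* By (4) and Theorem 3.8, $\max_m\|\hat\theta_m-\theta_m^*\|\le2\Gamma$. So $C_0+\min_m\langle\hat\theta_m,\mu(\pi)\rangle$ is within $2\Gamma\|\mu(\pi)\|$ of $J(\pi)$ for every policy. The chain of inequalities in the proof of Theorem 3.5 now gives $\mathtt{SubOpt}(\hat\pi_{\mathrm E})\le4\Gamma C^*$. ∎

### A.5 Proofs of Theorem 3.6 and Theorem 3.9(2)

**Step 1: The environment.** Let $\mathbf e_l$ denote the coordinate vectors of $\mathbb R^d$. The states are $0,1,\dots,d$, with

$$\rho(0)=\tfrac12,\qquad\rho(l)=\tfrac1{4r}\quad(1\le l\le r),\qquad\rho(l)=\tfrac1{4(d-r)}\quad(l>r).$$

At a state $l\ge1$, every action has feature $0$ or $\rho(l)^{-1/2}\mathbf e_l$, and the data compare one action of each kind. At state $0$ the features are $2z$ for $z$ in a finite set $\mathcal K$, and the data compare an action with itself. Thus $\Sigma_*=I$.

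Every deterministic policy has $\mu(\pi)=z+z'$. Here $z\in\mathcal K$ comes from state $0$, and $z'$ comes from the other states. We have $\|z'\|\le1$, and the first $r$ coordinates of $z'$ have norm at most $1/2$.

Let $o_1,\dots,o_r$ be the orthonormal discrete cosine basis of $\mathbb R^r$, padded with zeros. Its entries are at most $\sqrt{2/r}$ in absolute value, and $o_1$ is constant on the first $r$ coordinates. Every element of $\mathcal K$ will lie within $\mathcal C/16$ of $-(\mathcal C/2)o_1$. Hence every policy satisfies

$$\|\mu(\pi)+(\mathcal C/2)o_1\|\le\mathcal C/8.\tag{13}$$

In particular, $\|\mu(\pi)\|\le\mathcal C$. Assumption 3.2 holds with $\Lambda=16\max\{d,\mathcal C^2\}$.

Divide the parties into groups $I_1,\dots,I_r$ whose sizes differ by at most one, with $1\in I_1$ and $|I_1|=\lceil M/r\rceil$. Put $\eta=b/(8\mathcal C)$. All our parameter matrices have rank at most $r$ and the form

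$$\theta_m^*=\lambda_m\eta\,o_c+\Delta_m\qquad(m\in I_c),$$

where

$$\lambda_m\in\{1,2\},\qquad\sum_m\|\Delta_m\|^2\le(\eta/10)^2,\qquad|\langle\Delta_m,\phi(l,a)\rangle|\le\eta\quad(l\ge1).\tag{14}$$

Then $\|\theta_m^*\|\le2.1\eta$. The quantity $|\langle\theta^*_m,\phi\rangle|$ is at most $2.1\eta\cdot9\mathcal C/8\le b$ at state $0$, and at most $7\eta\le b$ elsewhere. This verifies Assumption 3.1.

By Weyl's inequality, the top $r$ singular values of $\Theta^*$ lie between $0.9\eta\sqrt{\lfloor M/r\rfloor}$ and $2.1\eta\sqrt{\lceil M/r\rceil}$. Thus $h_m\le\|\theta^*_m\|^2/\sigma_r^2(\Theta^*)\le11r/M$, which verifies Assumption 3.3.

The KL divergence between Bernoulli laws with logits $u$ and $u'$ is at most $(u-u')^2/8$. So the laws of the full data satisfy

$$\mathrm{KL}(\mathbb P_\Theta\,\|\,\mathbb P_{\Theta'})\le\frac n8\|\Theta-\Theta'\|_F^2.\tag{15}$$

**Step 2: Three hypercubes.** Choose a set $I$ of parties and directions $w_1,\dots,w_D$ from one row of the following table.

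| Case | $I$ | $D$ | $w_i$ |
|---|---|---|---|
| (a) | $[M]$ | $d-r$ | $\mathbf e_{r+i}$ |
| (b) | $I_1$ | $d-r$ | $\mathbf e_{r+i}$ |
| (c), for $r\ge2$ | $\{1\}$ | $\lfloor r/2\rfloor$ | $(\mathbf e_{2i-1}-\mathbf e_{2i})/\sqrt2$ |

Let $\epsilon_0=(|I|n)^{-1/2}$ and $\sigma\in\{\pm1\}^D$. For $m\in I$, set $\lambda_m=2$ and $\Delta_m=\epsilon_0\sum_i\sigma_iw_i$. For $m\notin I$, set $\lambda_m=1$ and $\Delta_m=0$.

We have $\sum_m\|\Delta_m\|^2=D/n$ and $\|\Delta_m\|_\infty\le n^{-1/2}$, so the sample-size condition implies (14). The rank is at most $r$: cases (a) and (b) have only $r$ distinct columns, and case (c) uses only the first $r$ coordinates.

Let $\mathcal K$ consist of the vectors

$$z_{\sigma'}=-\frac{\mathcal C}2o_1+\frac{\mathcal C}{16\sqrt D}\sum_i\sigma_i'w_i,\qquad\sigma'\in\{\pm1\}^D.$$

Suppose the algorithm selects $z_{\hat\sigma}$ at state $0$. Replace it by $z_\sigma$ and keep the other actions. The value of every party in $I$ rises by

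$$\frac{\mathcal C\epsilon_0}{8\sqrt D}\,\mathrm{Ham}(\sigma,\hat\sigma),\tag{16}$$

where $\mathrm{Ham}$ is Hamming distance.

In case (a), every party gains this amount. Isoelastic welfare is concave and positively homogeneous, hence superadditive. So the welfare also rises by at least (16).

In cases (b) and (c), inequality (13) gives $\langle\theta_m^*,\mu(\pi)\rangle\le-0.7\eta\mathcal C$ for $m\in I$. For $m\notin I$, it gives $\langle\theta_m^*,\mu(\pi)\rangle\ge-0.625\eta\mathcal C$. The worst-off party is therefore in $I$ under every policy, and Egalitarian welfare rises by (16).

By (15) and Pinsker's inequality, adjacent values of $\sigma$ give data laws at total variation distance at most $1/2$. Under the uniform prior, each coordinate of $\hat\sigma$ is therefore wrong with probability at least $1/4$. Since $\mathrm{Ham}\le D$, this implies $\mathbb P(\mathrm{Ham}\ge D/8)\ge1/7$. So for some $\sigma$, with probability at least $1/7$,

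$$\mathtt{SubOpt}(\hat\pi)\ge\frac{\mathcal C}{64}\sqrt{\frac D{|I|n}}.$$

Case (a) proves Theorem 3.6. Cases (b) and (c) give Egalitarian lower bounds of orders $\mathcal C\sqrt{dr/(Mn)}$ and $\mathcal C\sqrt{r/n}$.

**Step 3: One hidden party.** Let $r\ge2$ and $M_1=|I_1|$. Take all $\lambda_m=1$ and

$$\mathcal K=\{-(\mathcal C/2)o_1\pm(\mathcal C/16)o_2\}.$$

Draw $\sigma\in\{\pm1\}$ and $m_0\in I_1$ uniformly. Set $\Delta_{m_0}=\sigma\epsilon_0o_2$, and let all other perturbations be zero.

For logits in $[-2b,2b]$, the Bernoulli $\chi^2$ divergence is at most $C_3(u-u')^2$ for a constant $C_3\ge1$. Choose $\epsilon_0^2=\log(1+M_1/4)/(C_3n)$. The sample-size condition again implies (14).

Let $\mathbb P_\sigma$ be the data law averaged over $m_0$, and let $\mathbb P_0$ be the unperturbed law. Under $\mathbb P_0$, the likelihood ratio of $\mathbb P_\sigma$ is an average of $M_1$ independent variables of mean one. Hence

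$$\chi^2(\mathbb P_\sigma\,\|\,\mathbb P_0)\le\frac{e^{C_3n\epsilon_0^2}-1}{M_1}=\frac14.$$

It follows that $\mathrm{TV}(\mathbb P_{+1},\mathbb P_{-1})\le1/2$. The sign selected at state $0$ is thus different from $\sigma$ with probability at least $1/4$.

By (13), the worst-off party always belongs to $I_1$. The quantity $\langle o_2,\mu(\pi)\rangle$ has the selected sign and absolute value at least $\mathcal C/16-1/2\ge\mathcal C/32$. Correcting a wrong sign leaves $\langle o_1,\mu(\pi)\rangle$ unchanged, so it raises Egalitarian welfare by at least $\mathcal C\epsilon_0/32$.

**Step 4: Finishing the proof.** We have $r+\log(1+M_1/4)\gtrsim r+\log M$. Taking the largest of the bounds from case (b), case (c) and Step 3 proves the Egalitarian lower bound.

Finally, take any estimators $\hat\theta_m$ and maximize $\min_m\langle\hat\theta_m,\mu(\pi)\rangle$ over policies. On these instances $\|\mu(\pi)\|\le\mathcal C$ for every policy, so the resulting sub-optimality is at most $2\mathcal C\max_m\|\hat\theta_m-\theta_m^*\|$. The estimation lower bound follows. ∎
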